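# A Short Proof of the Vanishing Discount Limit for Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsitsiklis and Van Roy showed that, as the discount factor tends to 1, the limit of discounted temporal-difference (TD) learning with linear function approximation approaches that of average reward TD, up to an additive constant. We prove this by subtracting the two defining equations and completing a square. The proof needs no contraction property, commutation of projections, uniqueness argument, or perturbation of linear systems. It also applies to periodic chains and gives explicit error bounds.

**Keywords:** temporal-difference learning, vanishing discount, projected equations, Dirichlet form

## 1. Introduction

Temporal-difference (TD) learning (Sutton, 1988) estimates the value function of a Markov chain from a sample path, often as a linear combination of a few basis functions. It has a discounted version and an average reward version, whose limits were identified by Tsitsiklis and Van Roy (1997, 1999). For exact value functions, the passage from one criterion to the other is classical (Blackwell, 1962). The main theorem of Tsitsiklis and Van Roy (2002, Proposition 1) says that this passage survives approximation. If discounted TD(0), with discount factor $\alpha$, is given the constant function as an extra basis function, then its limit has two properties.

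(a) Its mean, multiplied by $1-\alpha$, equals the average reward.

(b) After means are subtracted, it tends to the limit of average reward TD(0) as $\alpha\uparrow1$.

The substance is in (b). The original proof, which is the only earlier one we know, has four stages. It shows that centering commutes with the transition matrix and with the projection on the basis functions. It relates the projections of the two methods, to obtain two auxiliary linear systems. It proves that each system has a unique solution, using an earlier contraction theorem for one and the equality case of a norm inequality for the other. Finally, it appeals to continuity of the solutions in the coefficients.

Can the two limits be compared directly instead? We show that they can. Their centered difference is an admissible test function for both defining equations, and using it as one gives an inequality from which (b) can be read off. The only facts needed about the chain are that consecutive states have the same distribution in steady state, and that any two states are joined by a path.

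The ingredients are familiar. The variational form of projected equations is standard (see, e.g., Bertsekas, 2011). The quantity that we estimate is the Dirichlet form of the chain (see, e.g., Diaconis & Saloff-Coste, 1996). It was applied to TD by Ollivier (2018) and by Liu and Olshevsky (2021), whose Corollary 1 contains the splitting of the quadratic form that we use, and more recently by Tian et al. (2026). Testing a regularized equation against its own solution or error is a classical device for nonexpansive maps and Markov resolvents (cf. Browder, 1967; Kipnis & Varadhan, 1986). Our argument for (a) is the original one, which also appears in Kobeissi and Berthier (2026, Lemma C.6). What we add is the direct comparison that proves (b).

Section 2 states the two equations and corrects an omission in the printed form of one of them. Section 3 contains the proof. Section 4, which is not needed for the theorem, draws error bounds from the same calculation, and Section 5 concludes.

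## 2. The algorithms and their limits

Let $P$ be the transition matrix of an irreducible Markov chain on $S=\{1,\ldots,n\}$, and let $\pi$ be its invariant distribution, all of whose entries are positive. Let $g\in\Re^n$ be the reward vector and $\mu^*=\pi'g$ the average reward. We write

$$e=(1,\ldots,1)',\qquad \Gamma=I-e\pi',\qquad \langle f,h\rangle_\pi=\sum_{i\in S}\pi(i)f(i)h(i),\qquad \|f\|_\pi^2=\langle f,f\rangle_\pi .$$

Thus $\Gamma f$ is $f$ with its mean subtracted.

Let $X_0$ be the span of linearly independent basis functions $\phi_1,\ldots,\phi_K$, with $e\notin X_0$, and let $X$ be the span of $X_0$ and $e$. The projections on $X_0$ and $X$, orthogonal for $\langle\cdot,\cdot\rangle_\pi$, are denoted by $\Pi_0$ and $\Pi$.

Throughout, $(x,y)$ is a random transition in steady state, so that $\Pr(x=i,\,y=j)=\pi(i)P_{ij}$. Both $x$ and $y$ have distribution $\pi$, and $E[f(x)h(y)]=\langle f,Ph\rangle_\pi$.

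The theorem concerns the solutions of the equations below. The convergence of the algorithms to these solutions motivates it, but is not used.

### 2.1. *Discounted TD(0)*

For $\alpha\in(0,1)$, the limit of discounted TD(0) is defined by

$$\tilde J^{(\alpha)}=\Pi\big(g+\alpha P\tilde J^{(\alpha)}\big).\tag{1}$$

By the definition of an orthogonal projection, this means that $\tilde J^{(\alpha)}\in X$ and

$$E\Big[f(x)\Big(g(x)+\alpha\tilde J^{(\alpha)}(y)-\tilde J^{(\alpha)}(x)\Big)\Big]=0,\qquad\forall f\in X.\tag{2}$$

The inner expression is the temporal difference. The algorithm changes each weight in proportion to the temporal difference times the corresponding basis function, so Eq. (2) says that the expected update is zero.

### 2.2. *Average reward TD(0)*

In the average reward method there is no discounting, and a running estimate of $\mu^*$ is subtracted from each reward. The limit is defined by

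$$\tilde J=\Pi_0\big(g-\mu^*e+P\tilde J\big).\tag{3}$$

Again this says that the expected update is zero: $\tilde J\in X_0$ and

$$E\Big[f(x)\Big(g(x)-\mu^*+\tilde J(y)-\tilde J(x)\Big)\Big]=0,\qquad\forall f\in X_0.\tag{4}$$

### 2.3. *Relation to the printed equation*

Equation (3) is the one that corresponds to the algorithm of Tsitsiklis and Van Roy (1999, 2002). In the 2002 paper it is displayed without the term $\mu^*e$, as

$$\hat J=\Pi_0\big(g+P\hat J\big).\tag{5}$$

The proof given there treats $X_0$ as orthogonal to $e$. In that case $\Pi_0e=0$, and Eqs. (3) and (5) coincide.

For general basis functions the term is needed. Take two states, all transition probabilities equal to $1/2$, $g=e$, and the single basis function $\phi_1=(1,0)'$. Then $\tilde J^{(\alpha)}=e/(1-\alpha)$, so $\Gamma\tilde J^{(\alpha)}=0$. Equation (3) gives $\tilde J=0$, but Eq. (5) gives $\hat J=(2,0)'$, and $\Gamma\hat J\neq0$.

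We therefore work with Eq. (3), assuming no orthogonality. After the proof we check that this covers every case in which the statement with Eq. (5) is true.

## 3. Asymptotic behavior

For any $f\in\Re^n$ we have $E[f(x)^2]=E[f(y)^2]$, so expanding the square gives

$$E\big[f(x)\big(f(x)-f(y)\big)\big]=\tfrac12E\big[\big(f(x)-f(y)\big)^2\big].\tag{6}$$

This is all the preparation that the theorem requires.

**Proposition 1.** *Let the chain be irreducible. Let $\tilde J^{(\alpha)}$ solve Eq. (1) for each $\alpha\in(0,1)$, and let $\tilde J$ solve Eq. (3). Then*

$$\lim_{\alpha\uparrow1}\Gamma\tilde J^{(\alpha)}=\Gamma\tilde J\qquad\text{and}\qquad\mu^*=(1-\alpha)\big\langle e,\tilde J^{(\alpha)}\big\rangle_\pi .$$

**Proof:** With $f=e$, Eq. (2) is the second claim, while Eq. (4) reads $0=0$. Hence Eq. (4) holds for all $f\in X$.

Let $u=\Gamma(\tilde J^{(\alpha)}-\tilde J)$. Then $u\in X$, and $\tilde J^{(\alpha)}$ equals $\tilde J+u$ plus a constant. Take $f=u$ and subtract Eq. (2) from Eq. (4). Constants drop out because $E[u(x)]=0$, leaving

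$$E\Big[u(x)\Big(u(x)-\alpha u(y)+(1-\alpha)\tilde J(y)\Big)\Big]=0.$$

Write $u(x)-\alpha u(y)=\alpha\big(u(x)-u(y)\big)+(1-\alpha)u(x)$. Equation (6) and the inequality $-a(a+b)\le b^2/4$ give

$$\frac{\alpha}{2}E\big[\big(u(x)-u(y)\big)^2\big]=-(1-\alpha)E\big[u(x)\big(u(x)+\tilde J(y)\big)\big]\le\frac{1-\alpha}{4}\|\tilde J\|_\pi^2.\tag{7}$$

As $\alpha\uparrow1$, the right-hand side tends to zero. Thus $u(i)-u(j)\to0$ whenever $P_{ij}>0$, and hence for all $i$ and $j$, by summing along a path. Since $u$ has mean zero, $u(i)=\sum_j\pi(j)\big(u(i)-u(j)\big)\to0$. $\square$

The proof uses neither aperiodicity nor uniqueness of the solutions. We add two remarks on the scope of the statement.

First, the solutions do exist and are unique. Equations (1) and (3) are square linear systems on $X$ and $X_0$, so it suffices to show that a solution $v$ of either homogeneous system is zero. Testing against $v$ and using Eq. (6) gives

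$$(1-\alpha)\|v\|_\pi^2+\frac\alpha2E\big[\big(v(x)-v(y)\big)^2\big]=0,$$

with $\alpha=1$ in the case of Eq. (3). If $\alpha<1$, then $v=0$. If $\alpha=1$, then $v$ is a constant function in $X_0$, and again $v=0$.

Second, nothing is lost by replacing Eq. (5) with Eq. (3). Suppose that $\hat J$ solves Eq. (5) and that $\Gamma\tilde J^{(\alpha)}\to\Gamma\hat J$. By Proposition 1, $\hat J-\tilde J$ is a constant function in $X_0$, and hence is zero. Subtracting Eq. (3) from Eq. (5) then gives $\mu^*\Pi_0e=0$. So the printed statement is true exactly when the two equations coincide, and in that case Proposition 1 proves it.

## 4. Error bounds

Because the proof estimates the difference itself, it also shows how close to 1 the discount factor should be. For $n\ge2$, let

$$\delta=\min\Big\{\tfrac12E\big[\big(f(x)-f(y)\big)^2\big]\ :\ \pi'f=0,\ \|f\|_\pi=1\Big\}$$

be the spectral gap associated with the Dirichlet form. The minimum is over a compact set of nonconstant functions, so $\delta>0$ by irreducibility.

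**Proposition 2.** *In the setting of Proposition 1, the difference $u=\Gamma\tilde J^{(\alpha)}-\Gamma\tilde J$ satisfies*

$$E\big[\big(u(x)-u(y)\big)^2\big]\le\frac{1-\alpha}{2\alpha}\|\Gamma\tilde J\|_\pi^2\qquad\text{and}\qquad\|u\|_\pi\le\frac{1-\alpha}{1-\alpha+\alpha\delta}\|\Gamma\tilde J\|_\pi .$$

**Proof:** Since $E[u(x)]=0$, Eq. (7) remains valid with $\Gamma\tilde J$ in place of $\tilde J$. This is the first bound. The equality in Eq. (7), the definition of $\delta$, and the Cauchy–Schwarz inequality give

$$(1-\alpha+\alpha\delta)\|u\|_\pi^2\le-(1-\alpha)E\big[u(x)\,(\Gamma\tilde J)(y)\big]\le(1-\alpha)\|u\|_\pi\|\Gamma\tilde J\|_\pi ,$$

which implies the second. $\square$

Neither bound can be improved by a universal constant factor. To see this, fix $\alpha$ and take a two-state chain that changes state with probability $(1-\alpha)/2$. Use the single basis function $\phi_1=(1,-1)'$, and let $g=(1-\alpha)\phi_1$. Then

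$$P\phi_1=\alpha\phi_1,\qquad\delta=1-\alpha,\qquad\tilde J=\phi_1,\qquad\tilde J^{(\alpha)}=\frac{\phi_1}{1+\alpha}.$$

The ratios of the left-hand sides to the right-hand sides in Proposition 2 are $4\alpha^3/(1+\alpha)^2$ and $\alpha$, and both tend to 1 as $\alpha\uparrow1$.

## 5. Conclusion

The agreement between the limits of discounted and average reward TD(0) follows from the single inequality (7). The constant basis function is what makes this inequality available, since it places the centered difference of the two limits among the test functions.

We have treated the limits of TD(0) under a fixed policy, which is the full scope of the original theorem. Tsitsiklis and Van Roy (2002) also compare the transient behavior of the two methods informally, and we make no claim about that question.
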